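\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\W}{\bm{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Field}{\mathbb{F}}
\newcommand{\Keff}{K_{\mathrm{eff}}}

\begin{document}

\title{Multi-Server Pliable Private Information Retrieval With Identified Side Information: Exact Capacity at Low Density and a Threshold at Density $1/N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In pliable private information retrieval with side information (PPIR-SI), a database is divided into $\Gamma$ classes. A user holds $k_i<\mu_i$ of the $\mu_i$ messages of class $i$ and wants any one \emph{new} message from a desired class. For a single server and unidentified side information, Obead, Lin, and Rosnes found that class $i$ costs a linear scheme $\min\{k_i+1,\mu_i-k_i\}$ messages. We consider $N\geq2$ noncolluding servers and a user who knows which messages she holds. The desired class and the side information are jointly private, and the cost is the expected download. We determine the capacity exactly, over all linear and nonlinear schemes, whenever $\sum_i k_i/(\mu_i-k_i-1)\leq1/N$, where the sum is over the classes with $0<k_i<\mu_i-1$. For denser side information, we write the capacity as that of classical PIR with an effective number of messages. We determine this number to within $\log_N\Gamma+O(N)$ whenever every density $k_i/\mu_i$ is at most $2/(N+1)$. To first order in $\Gamma$, a class with at least two new messages counts as exactly one message up to density $1/N$, and as strictly more above it. For all parameters, the effective number is $O(N\Gamma)$, regardless of the sizes of the classes and of the side information.
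\end{abstract}

\begin{IEEEkeywords}
Capacity, information-theoretic privacy, pliable private information retrieval, side information, supermodular functions.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

A subscriber of a news or video service often wants something of a certain type that she has not seen yet. Both the type and the list of items that she already has reveal her interests. A private delivery protocol should hide the two together and still guarantee that the delivered item is new.

In private information retrieval (PIR) \cite{CGKS}, a user fetches one specified message without disclosing which one. With $K$ messages replicated on $N\geq2$ noncolluding servers, Sun and Jafar \cite{SJ} showed that the capacity is
\begin{equation}\label{eq:Psi}
\Psi(K)\triangleq\frac{1-1/N}{1-N^{-K}}.
\end{equation}
Obead and Kliewer \cite{OK} introduced pliable PIR (PPIR), where the messages form $\Gamma$ classes and any message of the desired class will do. Its capacity is $\Psi(\Gamma)$, so every class counts as one message.

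Obead, Lin, and Rosnes \cite{OLR} then gave the user $k_i$ of the $\mu_i$ messages of each class $i$ and required the retrieved message to be new. For one server and a user who cannot identify her side information within the database, they found the linear capacity to be $1/\rho$, where
\begin{equation}\label{eq:rho}
\rho\triangleq\sum_{i=1}^{\Gamma}\min\{k_i+1,\mu_i-k_i\}.
\end{equation}
Their argument builds on oblivious pliable index coding \cite{BF}; see also \cite{LT}. Side information is thus a burden, since a class can count as $k_i+1$ messages instead of one. The case of \emph{fully identifiable} side information (PPIR-FSI) was left open in \cite{OLR}. Rayer, Rajput, and Rajan \cite{RRR} gave single-server schemes for identifiable side information, but these protect only the class. In classical PIR, joint privacy of the demand and the side information was introduced in \cite{KGHES}. With $K$ messages of which $\kappa$ are side information, its multi-server capacity is $\Psi(K-\kappa)$ \cite{CWJ}. Combining \cite{OLR} and \cite{CWJ} gives the rate $\Psi(\rho)$ for multi-server PPIR-FSI (see Remark~\ref{rem:benchmark}), and we are not aware of a better rate in the literature.

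For PIR, for PPIR, and for PIR with private side information, a single-server capacity $1/K$ becomes $\Psi(K)$ with $N$ servers. This suggests that $\Psi(\rho)$ is optimal and leads to two questions. Is the penalty for a new message inherent, or does it come from having a single server? If it can be reduced, what is its true value?

We answer these questions for a user who can identify her side information, under joint privacy and with the expected download as the cost. The penalty collapses as soon as there are two servers. When the side information is sparse, roughly when $\sum_i k_i/\mu_i\leq1/(N+1)$, we find the exact capacity (Theorem~\ref{thm:exact}). When every density $k_i/\mu_i$ is at most $2/(N+1)$, we determine the number $\Keff$ for which the capacity is $\Psi(\Keff)$, up to an additive $\log_N\Gamma+O(N)$ (Theorem~\ref{thm:threshold}). This reveals a threshold at density $1/N$. For all parameters, $\Keff=O(N\Gamma)$ (Theorem~\ref{thm:universal}), whereas $\rho$ can be half the size of the database. The converse bounds hold for nonlinear schemes as well.

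The converse has to account for a user who picks the retrieved message as a function of her side information and her queries. Its main new tool is a sharp inequality for supermodular functions (Lemma~\ref{lem:key}), which we prove using Shapley's marginal vectors \cite{Shapley} and combine with the recursion of \cite{SJ}. Our schemes download at most one symbol per server, as in \cite{SRR,TSC}. They save download by sometimes leaving a server idle, as in \cite{TSC}. Nonuniform query distributions of this kind were used in \cite{WHS} for classical PIR with side information that need not be private.

\subsection{Notation}

We write $[a]\triangleq\{1,\ldots,a\}$, with $[0]=\emptyset$, and $(x)^+\triangleq\max\{x,0\}$. Sets are calligraphic, random variables and random sets are capital letters, and vectors are bold. We abbreviate $\set{T}\cup\{m\}$ as $\set{T}+m$. Entropy $H(\cdot)$ and mutual information $I(\cdot\,;\cdot)$ are in $q$-ary units. A set function $u$ is \emph{supermodular} if, for every $m$, the increment $u(\set{T}+m)-u(\set{T})$ is nondecreasing in $\set{T}\not\ni m$. By telescoping, the increment from adding any fixed set disjoint from $\set{T}$ is then nondecreasing in $\set{T}$ as well.

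\section{Definitions and Problem Statement}
\label{sec:definitions}

\subsection{System Model}

Each of $N\geq2$ noncolluding servers stores the same $f$ messages $\W^{(1)},\ldots,\W^{(f)}$, which are independent and uniform on $\Field_q^L$. For $\set{T}\subseteq[f]$, let $\W^{\set{T}}\triangleq\{\W^{(m)}:m\in\set{T}\}$. The set $[f]$ is partitioned into $\Gamma\geq1$ classes $\set{M}_1,\ldots,\set{M}_\Gamma$ of sizes $\mu_1,\ldots,\mu_\Gamma$. For $\set{U}\subseteq[\Gamma]$, we put $\set{M}_{\set{U}}\triangleq\bigcup_{i\in\set{U}}\set{M}_i$.

The user holds $\W^S$, where $S$ is uniform over the sets with exactly $k_i$ elements in $\set{M}_i$ for every $i$, and $0\leq k_i\leq\mu_i-1$. Her desired class $V$ is uniform on $[\Gamma]$ and independent of $S$. The partition and the numbers $k_i$ are public. The side information is fully identifiable, i.e., the user knows $S$. Table~\ref{tab:notation} defines the derived parameters that we use throughout.

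\begin{table}[t]
\centering
\caption{Important Parameters}
\label{tab:notation}
\begin{tabular}{|c|l|}
\hline
Notation & Description\\ \hline\hline
$N$, $\Gamma$ & numbers of servers and of classes\\ \hline
$\mu_i$, $k_i$ & numbers of messages and of side information messages in class $i$\\ \hline
$t_i\triangleq\mu_i-k_i$ & number of new messages in class $i$\\ \hline
$p_i\triangleq k_i/\mu_i$ & side information density of class $i$\\ \hline
$\set{I}\triangleq\{i:k_i\geq1,\ t_i\geq2\}$ & classes whose side information is neither empty nor maximal\\ \hline
\end{tabular}
\end{table}

\subsection{Problem Statement}

From $(V,S)$ and private randomness, the user generates queries $Q_1,\ldots,Q_N$ over finite alphabets and an index $M\in\set{M}_V\setminus S$. The tuple $(V,S,Q_1,\ldots,Q_N,M)$ is independent of $\W^{[f]}$. Server $n$ returns a string $A_n$ over $\Field_q$. This string is an arbitrary function of $Q_n$ and $\W^{[f]}$, and its length, which may be zero, is determined by $Q_n$. A PPIR-FSI scheme must satisfy
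\begin{align}
&\textnormal{[Recovery]}&&H\bigl(\W^{(M)}\bigm|A_1,\ldots,A_N,Q_1,\ldots,Q_N,\W^S,V,S,M\bigr)=0,\label{eq:recovery}\\
&\textnormal{[Privacy]}&&I\bigl(V,S\,;\,Q_n,A_n,\W^{[f]}\bigr)=0\quad\text{for all }n\in[N].\label{eq:privacy}
\end{align}
Condition \eqref{eq:privacy} is the joint privacy constraint of \cite{OLR}, imposed at each server. It holds if and only if each $Q_n$ is independent of $(V,S)$.

\begin{definition}[Rate, Capacity, and Effective Number of Messages]
The rate of a scheme is $R\triangleq L/D$, where $D$ is the expected total length of the answers. The capacity $C$ is the supremum of $R$ over all $L$ and all schemes. The effective number of messages is the real number $\Keff$ with $C=\Psi(\Keff)$.
\end{definition}

The schemes of Section~\ref{sec:achievability} show that $C>1-1/N$, so $\Keff$ is well defined. As in \cite{SJ,CWJ,TSC}, the download is averaged over the queries. We make no claim about the worst-case download.

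\section{Main Results: Multi-Server PPIR-FSI}
\label{sec:results}

All results refer to the model of Section~\ref{sec:definitions}, with $N\geq2$ and any prime power $q$. The converse proofs are in Section~\ref{sec:converse}, and the schemes are in Section~\ref{sec:achievability}.

\begin{theorem}\label{thm:exact}
If
\begin{equation}\label{eq:sparse}
\sum_{i\in\set{I}}\frac{k_i}{\mu_i-k_i-1}\leq\frac1N,
\end{equation}
then the capacity of PPIR-FSI is
\begin{equation}\label{eq:capacity}
C=\Bigl(1-\frac1N\Bigr)\Biggl[1-\frac1{N^\Gamma}\prod_{i\in\set{I}}\frac{\mu_i-Nk_i}{\mu_i-k_i}\Biggr]^{-1}.
\end{equation}
It is attained by a linear scheme with $L=N-1$ if $q\geq3$, and with $L=2(N-1)$ if $q=2$.
\end{theorem}

\begin{remark}\label{rem:benchmark}
The rate $\Psi(\rho)$ is obtained as follows. Keep $k_i+1$ fixed messages of every class with $k_i+1\leq t_i$, and keep the other classes entirely. Treat as side information only the messages held in the latter classes, and apply the scheme of \cite{CWJ} to this smaller database, which has $K-\kappa=\rho$.

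For a comparison, take two classes of $100$ messages and a user who holds $10$ of each. Then $\rho=22$, and the single-server rate of \cite{OLR} is $1/22$. With two servers, $\Psi(\rho)<0.500001$, while \eqref{eq:capacity} gives $C=81/130\approx0.623$, i.e., $\Keff\approx2.34$. Without side information, the capacity would be $2/3$.
\end{remark}

\begin{example}
Let $N=2$, $\Gamma=1$, $\mu_1=4$, and $k_1=1$. The user asks a random server for a random new message. With probability $1/3$, she asks the other server for the message that she already has, and otherwise she asks it for nothing. Whatever $S$ is, each server is asked for each message with probability $1/6$. The rate is $3/4$, which exceeds $\Psi(\rho)=2/3$ and is optimal by Theorem~\ref{thm:exact}. The gain arises because a new message only has to be guaranteed by the queries together, and not by each of them.
\end{example}

Condition \eqref{eq:sparse} is close to necessary for \eqref{eq:capacity}. The next result, proved in Appendix~\ref{app:sharp}, shows that it is exactly necessary when $|\set{I}|=1$. It also shows that, for many classes of small density, the constant $1/N$ cannot be raised above $1/(N-1)$.

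\begin{proposition}\label{prop:sharp}
The capacity is strictly larger than the right-hand side of \eqref{eq:capacity} in each of the following cases.
\begin{enumerate}
\item $|\set{I}|=1$ and \eqref{eq:sparse} fails.
\item $p_i<1/N$ for all $i\in[\Gamma]$, and $\sum_{i\neq v}p_i>1/(N-1)$ for all $v\in[\Gamma]$.
\end{enumerate}
\end{proposition}

To treat denser side information, define, for integers $k,t\geq1$,
\begin{equation}\label{eq:phi}
\phi(k,t)\triangleq N+\frac{\bigl((N-1)k-t\bigr)^+(t-1)}{k(k+1)},\qquad\phi(0,t)\triangleq N.
\end{equation}

\begin{theorem}\label{thm:threshold}
For all parameters and all integers $0\leq j_i\leq k_i$,
\begin{equation}\label{eq:lower}
\Keff\geq\sum_{i=1}^\Gamma\log_N\phi(j_i,t_i).
\end{equation}
If $(N-1)(k_i-1)\leq2t_i$ for all $i$, and in particular if $p_i\leq2/(N+1)$ for all $i$, then
\begin{equation}\label{eq:two-sided}
0\leq\Keff-\sum_{i=1}^\Gamma\log_N\phi(k_i,t_i)\leq\log_N\Gamma+\frac{N+1}{\ln N}.
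\end{equation}
\end{theorem}

For $t\geq2$, we have $\phi(k,t)>N$ exactly when $k/(k+t)>1/N$. This gives the following threshold.

\begin{corollary}
Fix $N$, $k$, and $\mu\geq k+2$. Let every class have $\mu_i=\mu$ and $k_i=k$, and let $\Gamma\to\infty$. Then $\Keff/\Gamma\to1$ if and only if $k/\mu\leq1/N$. Moreover, $\Keff/\Gamma\to\log_N\phi(k,\mu-k)$ whenever $k/\mu\leq2/(N+1)$.
\end{corollary}

The last theorem holds at every density.

\begin{theorem}\label{thm:universal}
For all parameters,
\begin{equation*}
\Gamma\leq\Keff\leq\frac{N-1}{\ln N}\,\Gamma+\log_N\Gamma+\frac{N+1}{\ln N}.
\end{equation*}
In particular, $\Keff\leq1.45\,\Gamma+\log_2\Gamma+4.33$ for two servers.
\end{theorem}

\begin{remark}
We do not determine the cost per class at all densities. For two servers and large classes of density $p$, Theorem~\ref{thm:threshold} gives a first-order cost of $1$ for $p\leq1/2$, and of $\log_2\bigl((3p-1)/p^2\bigr)$ for $1/2\leq p\leq2/3$. For $2/3<p<1$, the bound \eqref{eq:lower} with $j_i=2t_i$ and Theorem~\ref{thm:universal} only place the cost between $\log_2(9/4)\approx1.17$ and $\log_2e\approx1.44$.
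\end{remark}

\section{Converse Proofs of Theorems~\ref{thm:exact}--\ref{thm:universal}}
\label{sec:converse}

We first turn a scheme into a random supermodular function. For a server $n$, a query $x$ of positive probability, and $\set{T}\subseteq[f]$, let
\begin{equation}\label{eq:u}
h_{n,x}(\set{T})\triangleq H\bigl(A_n\bigm|\W^{\set{T}},Q_n=x\bigr),\qquad
u_{n,x}(\set{T})\triangleq1-\frac{N-1}{L}\,h_{n,x}(\set{T}).
\end{equation}
Let $u\triangleq u_{\nu,Q_\nu}$, where $\nu$ is uniform on $[N]$ and independent of everything else. By \eqref{eq:privacy}, the random function $u$ is independent of $(V,S)$. For $\set{U}\subseteq[\Gamma]$, put
\begin{equation*}
s(\set{U})\triangleq\E\,u(S\cup\set{M}_{\set{U}}).
\end{equation*}

\begin{lemma}\label{lem:reduction}
Every realization of $u$ is nondecreasing and supermodular, and $u([f])=1$. Moreover,
\begin{equation}\label{eq:cost}
\frac DL\geq\frac{N}{N-1}\bigl(1-\E\,u(\emptyset)\bigr),
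\end{equation}
and, for all $\set{U}\subseteq[\Gamma]$ and $v\in[\Gamma]\setminus\set{U}$,
\begin{equation}\label{eq:step}
Ns(\set{U})\leq\E\max_{m\in\set{M}_v\setminus S}u\bigl((S\cup\set{M}_{\set{U}})+m\bigr)\leq s(\set{U}+v).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:reduction}. By \eqref{eq:cost}, an upper bound on $\E\,u(\emptyset)$ that holds for all schemes is an upper bound on $N^{-\Keff}$. Iterating \eqref{eq:step} up to $s([\Gamma])=1$ gives
\begin{equation}\label{eq:chain}
s(\set{U})\leq N^{|\set{U}|-\Gamma}.
\end{equation}
Hence $\E\,u(\emptyset)\leq s(\emptyset)\leq N^{-\Gamma}$, which is the lower bound of Theorem~\ref{thm:universal}.

To improve on this, we have to quantify a trade-off. An answer that mixes few messages is often already known to the user. An answer that mixes many messages contains interference, even when the user picks the most favorable new message. The next lemma makes this precise for arbitrary answers.

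\begin{lemma}\label{lem:key}
Let $g$ be a nondecreasing supermodular function on the subsets of a set $\set{M}$ of size $\mu=k+t$, where $k,t\geq1$. Let $T$ be a uniform $k$-subset of $\set{M}$, and let
\begin{equation*}
\Delta\triangleq\frac t\mu\,g(\emptyset)+\frac k\mu\,g(\set{M})-\E\,g(T).
\end{equation*}
Then $\Delta\geq0$ and
\begin{equation}\label{eq:key}
(t-1)\,\Delta\leq k\Bigl(g(\set{M})-\E\max_{m\in\set{M}\setminus T}g(T+m)\Bigr).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:key}. Equality holds in \eqref{eq:key} when $g$ is the indicator of containing a fixed element or a fixed pair. These cases correspond to an uncoded symbol and to a sum of symbols of two messages.

\subsection{Converse Proof of Theorem~\ref{thm:exact}}

Relabel the classes so that $\set{I}=[r]$. For $j\in[r]$, let $c_j\triangleq k_j/(t_j-1)$. Then $c_j\geq p_j$, and \eqref{eq:sparse} reads $N\sum_{j=1}^rc_j\leq1$. For $0\leq j\leq r$ and $\set{U}\subseteq[j]$, define
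\begin{equation*}
S_j\triangleq S\setminus(\set{M}_{j+1}\cup\cdots\cup\set{M}_r),\qquad
s_j(\set{U})\triangleq\E\,u(S_j\cup\set{M}_{\set{U}}),\qquad
p_{\set{U}}\triangleq\prod_{i\in\set{U}}p_i.
\end{equation*}
We have $\E\,u(\emptyset)\leq s_0(\emptyset)$ and $s_r(\set{U})=s(\set{U})$. We pass from $s_0$ to $s_r$ one class at a time, and we pay for the errors with the slack in \eqref{eq:step}.

\smallskip\noindent\textbf{Step 1: One class.}
Fix $j\in[r]$ and $\set{U}\subseteq[j-1]$, and let $B\triangleq S_{j-1}\cup\set{M}_{\set{U}}$. The set $B$ is disjoint from $\set{M}_j$, and $S\cap\set{M}_j$ is a uniform $k_j$-subset of $\set{M}_j$ that is independent of $(u,B)$. Given $(u,B)$, apply Lemma~\ref{lem:key} to $g(\set{T})=u(B\cup\set{T})$ on $\set{M}_j$, and then average. This yields
\begin{equation}\label{eq:one-class}
(1-p_j)\,s_{j-1}(\set{U})=s_j(\set{U})-p_j\,s_j(\set{U}+j)+\Delta_j(\set{U}),
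\end{equation}
where $\Delta_j(\set{U})\geq0$ and
\begin{align}
\Delta_j(\set{U})
&\leq c_j\,\E\min_{m\in\set{M}_j\setminus S}\Bigl[u(S_j\cup\set{M}_{\set{U}+j})-u\bigl((S_j\cup\set{M}_{\set{U}})+m\bigr)\Bigr]\nonumber\\
&\leq c_j\,\E\min_{m\in\set{M}_j\setminus S}\Bigl[u(S\cup\set{M}_{\set{U}+j})-u\bigl((S\cup\set{M}_{\set{U}})+m\bigr)\Bigr]\nonumber\\
&\leq c_j\bigl(s(\set{U}+j)-Ns(\set{U})\bigr).\label{eq:error}
\end{align}
The second inequality is supermodularity, since both brackets are increments from adding the set $\set{M}_j\setminus(S+m)$, and $S_j\subseteq S$. The third inequality follows from \eqref{eq:step}.

\smallskip\noindent\textbf{Step 2: Inclusion--exclusion.}
For $0\leq j\leq r$, let
\begin{equation*}
\Phi_j\triangleq\prod_{i=j+1}^r(1-p_i)\sum_{\set{U}\subseteq[j]}(-1)^{|\set{U}|}p_{\set{U}}\,s_j(\set{U}).
\end{equation*}
By \eqref{eq:one-class} and $\Delta_j\geq0$,
\begin{equation*}
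\Phi_{j-1}-\Phi_j=\prod_{i=j+1}^r(1-p_i)\sum_{\set{U}\subseteq[j-1]}(-1)^{|\set{U}|}p_{\set{U}}\Delta_j(\set{U})
\leq\sum_{\substack{\set{U}\subseteq[j-1]\\|\set{U}|\text{ even}}}p_{\set{U}}\Delta_j(\set{U}).
\end{equation*}
Below, $\sum_{\set{U}\text{ even}}$ runs over the subsets of $[r]$ of even size, and $\sum_{j>\set{U}}$ runs over the $j\in[r]$ that exceed all elements of $\set{U}$. Summing over $j$ and using \eqref{eq:error}, we get
\begin{equation}\label{eq:telescope}
\Phi_0\leq\Phi_r+\sum_{\set{U}\text{ even}}p_{\set{U}}\sum_{j>\set{U}}c_j\bigl(s(\set{U}+j)-Ns(\set{U})\bigr).
\end{equation}

\smallskip\noindent\textbf{Step 3: Absorbing the errors.}
Let $\tau(\set{U})\triangleq1-N^{\Gamma-|\set{U}|}s(\set{U})$, which is nonnegative by \eqref{eq:chain}. Then
\begin{equation*}
N^\Gamma\bigl(s(\set{U}+j)-Ns(\set{U})\bigr)=N^{|\set{U}|+1}\bigl(\tau(\set{U})-\tau(\set{U}+j)\bigr).
\end{equation*}
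Every subset of $[r]$ of odd size has a unique representation $\set{U}+j$ with $|\set{U}|$ even and $j>\set{U}$. Therefore,
\begin{align*}
N^\Gamma\Phi_r&=\sum_{\set{U}\subseteq[r]}(-N)^{|\set{U}|}p_{\set{U}}\bigl(1-\tau(\set{U})\bigr)\\
&=\prod_{i=1}^r(1-Np_i)-\sum_{\set{U}\text{ even}}N^{|\set{U}|}p_{\set{U}}\Bigl[\tau(\set{U})-N\sum_{j>\set{U}}p_j\,\tau(\set{U}+j)\Bigr].
\end{align*}
Substituting both identities into \eqref{eq:telescope} gives
\begin{equation*}
N^\Gamma\Phi_0\leq\prod_{i=1}^r(1-Np_i)-\sum_{\set{U}\text{ even}}N^{|\set{U}|}p_{\set{U}}\Bigl[\Bigl(1-N\sum_{j>\set{U}}c_j\Bigr)\tau(\set{U})+N\sum_{j>\set{U}}(c_j-p_j)\,\tau(\set{U}+j)\Bigr].
\end{equation*}
Each square bracket is nonnegative, because $N\sum_jc_j\leq1$, $c_j\geq p_j$, and $\tau\geq0$. Since $\Phi_0=s_0(\emptyset)\prod_{i=1}^r(1-p_i)$, we conclude that
\begin{equation}\label{eq:product}
\E\,u(\emptyset)\leq s_0(\emptyset)\leq\frac1{N^\Gamma}\prod_{i\in\set{I}}\frac{1-Np_i}{1-p_i}.
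\end{equation}
By \eqref{eq:cost}, no scheme has a rate above \eqref{eq:capacity}.\hfill$\blacksquare$

\subsection{Converse Proof of Theorem~\ref{thm:threshold}}

We show that $\E\,u(\emptyset)\leq\prod_i\phi(j_i,t_i)^{-1}$, which gives \eqref{eq:lower} and hence the lower bound in \eqref{eq:two-sided}. We may assume that $\E\,u(\emptyset)\geq0$. As $\E\,u(\emptyset)\leq s(\emptyset)$ and $s([\Gamma])=1$, it suffices to prove that
\begin{equation}\label{eq:strong-step}
\phi(j_v,t_v)\,s([v-1])\leq s([v])\qquad\text{for all }v\in[\Gamma].
\end{equation}
Write $j=j_v$ and $t=t_v$. If $(N-1)j\leq t$, then $\phi(j,t)=N$, and \eqref{eq:strong-step} follows from \eqref{eq:step}. Otherwise $j\geq1$, and expanding \eqref{eq:phi} shows that
\begin{equation}\label{eq:phi2}
\phi(j,t)=\frac{(j+t)(Nj-t+1)}{j(j+1)}.
\end{equation}
In this case, let $T$ be a uniform $j$-subset of $S\cap\set{M}_v$, and let $B\triangleq(S\setminus T)\cup\set{M}_{[v-1]}$. Given $(u,B)$, the set $T$ is a uniform $j$-subset of $\set{M}_v\setminus B$, which has $j+t$ elements. Apply Lemma~\ref{lem:key} to $g(\set{T})=u(B\cup\set{T})$ on $\set{M}_v\setminus B$, average, and use the first inequality of \eqref{eq:step}. This gives
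\begin{equation*}
(t-1)\Bigl(\frac{t\,\E\,u(B)+j\,s([v])}{j+t}-s([v-1])\Bigr)\leq j\bigl(s([v])-Ns([v-1])\bigr).
\end{equation*}
Since $\E\,u(B)\geq\E\,u(\emptyset)\geq0$, it follows that
\begin{equation*}
(Nj-t+1)\,s([v-1])\leq\frac{j(j+1)}{j+t}\,s([v]).
\end{equation*}
By \eqref{eq:phi2}, this is \eqref{eq:strong-step}.\hfill$\blacksquare$

\section{Achievability of Theorems~\ref{thm:exact}--\ref{thm:universal}}
\label{sec:achievability}

In all our schemes, a server returns one linear combination of the messages in a random set $X\subseteq[f]$, and it returns nothing if $X=\emptyset$. We give a condition on the distribution of $X$ under which the $N$ queries can be coupled so that a new message is decodable. We then choose distributions that make $X=\emptyset$ likely.

Let $w$ be a distribution on the subsets of $[f]$, and let $X\sim w$. For a realization $(v,\set{S})$ of $(V,S)$, define
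\begin{equation*}
y(\set{Y})\triangleq\Pr[X\setminus\set{S}=\set{Y}],\qquad
y^+(\set{J})\triangleq\sum_{m\in\set{M}_v\setminus\set{S}}y(\set{J}+m).
\end{equation*}

\begin{definition}[Admissible Distribution]
The distribution $w$ is admissible if, for every realization $(v,\set{S})$,
\begin{equation}\label{eq:admissible}
y^+(\set{J})\geq(N-1)\,y(\set{J})\qquad\text{for all }\set{J}\subseteq[f]\setminus(\set{S}\cup\set{M}_v).
\end{equation}
\end{definition}

Assume that $q\geq3$, and let $L=N-1$. For $q=2$, we treat pairs of bits as symbols of $\Field_4$. Let $\bm{e}_1,\ldots,\bm{e}_{N-1}$ be the unit vectors of $\Field_q^{N-1}$, and let $\bm{e}_N\triangleq(\alpha,1,\ldots,1)$. Here $\alpha\neq0$ is chosen so that the entries of $\bm{e}_N$ do not sum to $1$, which is possible since $q\geq3$. We call these $N$ vectors \emph{labels}. Any $N-1$ labels are linearly independent, and the $N$ labels are affinely independent.

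\smallskip\noindent\textbf{PPIR-FSI Scheme:}
Let $w$ be admissible, and let the user have $(v,\set{S})$. Consider the sets $\set{Y}$ that meet $\set{M}_v$ and have $y(\set{Y})>0$. If $|\set{Y}\cap\set{M}_v|=1$, put $\theta(\set{Y})\triangleq(N-1)y(\set{J})/y^+(\set{J})$, where $\set{J}=\set{Y}\setminus\set{M}_v$. For all other sets, put $\theta(\set{Y})\triangleq0$. By \eqref{eq:admissible}, we have $0\leq\theta\leq1$ and
\begin{equation}\label{eq:theta}
\sum_{m\in\set{M}_v\setminus\set{S}}\theta(\set{J}+m)\,y(\set{J}+m)=(N-1)\,y(\set{J})\qquad\text{for all }\set{J}\subseteq[f]\setminus(\set{S}\cup\set{M}_v).
\end{equation}
The user proceeds as follows, with fresh randomness in each step.
\begin{enumerate}
\item She draws a set $\set{Y}$ that meets $\set{M}_v$, together with a mode, according to
\begin{equation*}
\Pr[\set{Y},\text{drop}]=\frac{N}{N-1}\,\theta(\set{Y})\,y(\set{Y}),\qquad
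\Pr[\set{Y},\text{keep}]=\bigl(1-\theta(\set{Y})\bigr)\,y(\set{Y}).
\end{equation*}
These probabilities sum to one by \eqref{eq:theta}. She sets $M\triangleq\min(\set{Y}\cap\set{M}_v)$.
\item In the keep mode, she sets $Y_n=\set{Y}$ for all $n$. In the drop mode, she sets $Y_n=\set{Y}\setminus\{M\}$ for one uniformly chosen server, and $Y_n=\set{Y}$ for the others.
\item Each index in $\set{Y}\setminus\{M\}$ gets an independent uniform label, which is the same at all servers. The $N$ labels are also matched to the $N$ servers by a uniform bijection. If $M\in Y_n$, then the label of $M$ at server $n$ is the one matched to $n$.
\item For each $n$, she draws $X_n$ from $w$ conditioned on $X_n\setminus\set{S}=Y_n$. The indices in $X_n\cap\set{S}$ get independent uniform labels.
\end{enumerate}
The query $Q_n$ consists of $X_n$ and its labels $\bm{\ell}_{n,m}$, $m\in X_n$. If $X_n\neq\emptyset$, then server $n$ returns the symbol $\sum_{m\in X_n}\langle\bm{\ell}_{n,m},\W^{(m)}\rangle$. Otherwise it returns nothing, and the user takes this sum to be zero.

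\begin{lemma}\label{lem:scheme}
For every admissible $w$, the PPIR-FSI scheme satisfies \eqref{eq:recovery} and \eqref{eq:privacy} and has rate $(1-1/N)/(1-w(\emptyset))$. Hence $N^{-\Keff}\geq w(\emptyset)$.
\end{lemma}

\begin{IEEEproof}
\textbf{Recovery:} The user subtracts the terms indexed by $\set{S}$ from each answer. The terms indexed by $\set{Y}\setminus\{M\}$ add up to the same symbol $Z$ at every server. In the drop mode, she is left with $Z$ and with $Z+\langle\bm{e},\W^{(M)}\rangle$ for $N-1$ distinct labels $\bm{e}$. These determine $\W^{(M)}$ by linear independence. In the keep mode, she is left with $Z+\langle\bm{e},\W^{(M)}\rangle$ for all $N$ labels. These determine $\W^{(M)}$ by affine independence. In both modes, $M\in\set{M}_v\setminus\set{S}$.

\noindent\textbf{Privacy:} Fix a server $n$. If $\set{Y}$ meets $\set{M}_v$, then
\begin{equation*}
\Pr[Y_n=\set{Y}]=\frac{N-1}{N}\Pr[\set{Y},\text{drop}]+\Pr[\set{Y},\text{keep}]=y(\set{Y}).
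\end{equation*}
If $\set{J}$ does not meet $\set{S}\cup\set{M}_v$, then \eqref{eq:theta} gives $\Pr[Y_n=\set{J}]=\frac1N\sum_m\Pr[\set{J}+m,\text{drop}]=y(\set{J})$. Thus $Y_n$ has distribution $y$, and so $X_n\sim w$. Given the outcomes of Steps 1 and 2 and the set $X_n$, the labels at server $n$ are independent and uniform. The distribution of $Q_n$ therefore does not depend on $(v,\set{S})$.

\noindent\textbf{Achievable Rate:} Each server sends one symbol with probability $1-w(\emptyset)$ and none otherwise. Hence $D=N(1-w(\emptyset))$, while $L=N-1$.
\end{IEEEproof}

We build $w$ class by class. A \emph{class law} for class $i$ is the distribution of a random set $X^{(i)}\subseteq\set{M}_i$ that is invariant under permutations of $\set{M}_i$. Its parameters
\begin{equation*}
a_i\triangleq\Pr\bigl[|X^{(i)}\setminus\set{S}|=0\bigr],\qquad b_i\triangleq\Pr\bigl[|X^{(i)}\setminus\set{S}|=1\bigr]
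\end{equation*}
do not depend on the realization $\set{S}$. We call $b_i-(N-1)a_i$ the \emph{surplus} of the law, and we call the law \emph{balanced} if its surplus is zero. If $X$ is the union of independent sets $X^{(1)},\ldots,X^{(\Gamma)}$, then
\begin{equation}\label{eq:surplus}
y^+(\set{J})-(N-1)\,y(\set{J})=\bigl(b_v-(N-1)a_v\bigr)\prod_{i\neq v}\Pr\bigl[X^{(i)}\setminus\set{S}=\set{J}\cap\set{M}_i\bigr].
\end{equation}
In particular, a product of balanced class laws is admissible.

\subsection{Achievability of Theorem~\ref{thm:exact}}

For $p_i\leq1/N$, the \emph{sparse law} makes $X^{(i)}$ a uniform singleton with probability $(N-1)/(N(1-p_i))\leq1$, and empty otherwise. It has $a_i=1/N$ and $b_i=1-1/N$, so it is balanced. Moreover,
\begin{equation*}
\Pr\bigl[X^{(i)}=\emptyset\bigr]=\frac1N\cdot\frac{1-Np_i}{1-p_i}.
\end{equation*}
Use this law for the classes with $k_i=0$ and for the classes in $\set{I}$, where \eqref{eq:sparse} implies $p_i<1/N$. Every other class has $t_i=1$. For such a class, let $X^{(i)}$ be empty with probability $1/N$ and equal to $\set{M}_i$ otherwise, which is also balanced. The product $w$ of these laws is admissible, and $w(\emptyset)$ is the right-hand side of \eqref{eq:product}. Lemma~\ref{lem:scheme} gives the rate \eqref{eq:capacity}.\hfill$\blacksquare$

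\begin{remark}
The numbers $k_i$ may themselves reveal the user's preferences. The sparse law keeps a nonnegative surplus when the user holds fewer than $k_i$ messages of class $i$. Hence, if \eqref{eq:sparse} holds and all $t_i\geq2$, the same rate is achieved when only the upper bounds $|S\cap\set{M}_i|\leq k_i$ are public. The actual numbers then remain private too.
\end{remark}

\subsection{Achievability of Theorems~\ref{thm:threshold} and~\ref{thm:universal}}

At higher densities, a product of balanced laws may never produce the empty set. We therefore create a small surplus in every class and spend it on an atom at $\emptyset$.

\begin{lemma}\label{lem:atom}
If every class $i$ has a balanced class law with parameter $a_i>0$, then
\begin{equation*}
\Keff\leq\sum_{i=1}^\Gamma\log_N\frac1{a_i}+\log_N\Gamma+\frac{N+1}{\ln N}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Consider the class law that includes each message of class $i$ independently with probability $z=N/(t_i+N-1)$. Its surplus is $1$ if $t_i=1$. If $t_i\geq2$, its surplus is
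\begin{equation*}
t_iz(1-z)^{t_i-1}-(N-1)(1-z)^{t_i}=\Bigl(1+\frac N{t_i-1}\Bigr)^{-(t_i-1)}\geq e^{-N}.
\end{equation*}
In each class, use this law with probability $1/\Gamma$ and the given balanced law otherwise. Let $w'$ be the product of these mixtures, and put
\begin{equation*}
\omega\triangleq\frac{e^{-(N+1)}}{\Gamma}\prod_{i=1}^\Gamma a_i.
\end{equation*}
A balanced law has $Na_i=a_i+b_i\leq1$, so $\omega\leq1/N$. For $w'$, the difference \eqref{eq:surplus} is nonnegative for every $\set{J}$. For $\set{J}=\emptyset$, it is at least
\begin{equation*}
\frac{e^{-N}}{\Gamma}\prod_{i\neq v}\Bigl(1-\frac1\Gamma\Bigr)a_i\geq\frac{\omega}{a_v}\geq N\omega.
\end{equation*}
Now let $w$ output $\emptyset$ with probability $\omega$ and follow $w'$ otherwise. Condition \eqref{eq:admissible} still holds for $\set{J}\neq\emptyset$. It holds for $\set{J}=\emptyset$ because $(1-\omega)N\omega\geq(N-1)\omega$. Lemma~\ref{lem:scheme} then gives $N^{-\Keff}\geq\omega$.
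\end{IEEEproof}

\smallskip\noindent\textbf{Upper Bound of Theorem~\ref{thm:threshold}:}
By Lemma~\ref{lem:atom}, it suffices to find, for each class, a balanced law with $a=1/\phi(k,t)$, where we omit the class index. If $(N-1)k\leq t$, i.e., $p\leq1/N$, the sparse law is such a law. Otherwise, consider a uniform singleton and a uniform pair. Their parameters are, respectively,
\begin{equation}\label{eq:single-pair}
(a,b)=\Bigl(\frac k\mu,\frac t\mu\Bigr)\qquad\text{and}\qquad(a,b)=\Bigl(\frac{k(k-1)}{\mu(\mu-1)},\frac{2kt}{\mu(\mu-1)}\Bigr).
\end{equation}
The first has negative surplus. The second has nonnegative surplus, since $(N-1)(k-1)\leq2t$. Hence some mixture of the two is balanced. Direct substitution shows that both points in \eqref{eq:single-pair}, and thus all their mixtures, satisfy
\begin{equation*}
k(a+b)=\frac{k(k+1)}{\mu}+(t-1)\,a.
\end{equation*}
The balanced mixture has $a+b=Na$. Therefore $a=k(k+1)/(\mu(Nk-t+1))$, which equals $1/\phi(k,t)$ by \eqref{eq:phi2}.\hfill$\blacksquare$

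\smallskip\noindent\textbf{Upper Bound of Theorem~\ref{thm:universal}:}
Include each message of class $i$ independently with probability $z=(N-1)/(t_i+N-1)$. This law is balanced, since $b_i/a_i=t_iz/(1-z)=N-1$. It has $a_i=(1+(N-1)/t_i)^{-t_i}\geq e^{-(N-1)}$, and the bound follows from Lemma~\ref{lem:atom}.\hfill$\blacksquare$

\section{Conclusion}

We studied PPIR with identified side information and $N\geq2$ noncolluding servers, under joint privacy and with the expected download as the cost. The single-server penalty $\min\{k_i+1,\mu_i-k_i\}$ per class is replaced by a cost that is bounded in terms of $N$ alone. We found the exact capacity under the sparsity condition \eqref{eq:sparse}. For densities up to $2/(N+1)$, we found the effective number of messages to within $\log_N\Gamma+O(N)$, and with it a threshold at density $1/N$. The exact capacity outside \eqref{eq:sparse}, the cost per class at higher densities, and the effect of collusion in this model are not settled here.

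\appendices

\section{Proof of Lemma~\ref{lem:reduction}}
\label{app:reduction}

\begin{IEEEproof}
Conditioning reduces entropy, and an answer is a function of the query and the messages. Thus $h_{n,x}$ is nonincreasing and $h_{n,x}([f])=0$. The messages are independent of each other and of $Q_n$. Hence, for $m\notin\set{T}$,
\begin{equation*}
h_{n,x}(\set{T})-h_{n,x}(\set{T}+m)=I\bigl(A_n;\W^{(m)}\bigm|\W^{\set{T}},Q_n=x\bigr)=L-H\bigl(\W^{(m)}\bigm|A_n,\W^{\set{T}},Q_n=x\bigr),
\end{equation*}
which is nondecreasing in $\set{T}$. It follows that $u_{n,x}$ is nondecreasing and supermodular, with $u_{n,x}([f])=1$.

The length of the answer of server $n$ to the query $x$ is at least $h_{n,x}(\emptyset)$. So $D\geq\sum_n\E\,h_{n,Q_n}(\emptyset)$, which is \eqref{eq:cost}.

To prove \eqref{eq:step}, fix a realization $(v,\set{S},x_1,\ldots,x_N,m)$ of $(V,S,Q_1,\ldots,Q_N,M)$ that has positive probability, and let $\set{T}\triangleq\set{S}\cup\set{M}_{\set{U}}$. Conditioned on this realization, the messages are still independent and uniform. We have $m\notin\set{T}$, and by \eqref{eq:recovery}, $\W^{(m)}$ is a function of the answers and $\W^{\set{T}}$. With all entropies conditioned on the realization,
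\begin{equation*}
\sum_{n=1}^Nh_{n,x_n}(\set{T})\geq H\bigl(A_1,\ldots,A_N\bigm|\W^{\set{T}}\bigr)
=L+H\bigl(A_1,\ldots,A_N\bigm|\W^{\set{T}+m}\bigr)
\geq L+\frac1N\sum_{n=1}^Nh_{n,x_n}(\set{T}+m).
\end{equation*}
By \eqref{eq:u}, this gives
\begin{equation*}
\sum_{n=1}^Nu_{n,x_n}(\set{T})\leq\frac1N\sum_{n=1}^Nu_{n,x_n}(\set{T}+m)\leq\frac1N\sum_{n=1}^N\max_{m'\in\set{M}_v\setminus\set{S}}u_{n,x_n}(\set{T}+m').
\end{equation*}
In the two outer sums, the $n$-th term depends only on $(\set{S},x_n)$. By privacy and the independence of $V$ and $S$, the distribution of $(S,Q_n)$ given $V=v$ is its unconditional distribution. Taking expectations given $V=v$ therefore yields the first inequality of \eqref{eq:step}. The second holds because $u$ is nondecreasing.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:key}}
\label{app:key}

\begin{IEEEproof}
Adding a constant to $g$ changes neither side of \eqref{eq:key} and does not change $\Delta$, so assume that $g(\emptyset)=0$. Let $\bar g_j$ be the average of $g$ over the $j$-subsets of $\set{M}$. Let $m=m(T)$ attain the maximum in \eqref{eq:key}, and put $g^+\triangleq\E\,g(T+m)$. For $x\notin\set{T}$, write $\partial_x(\set{T})\triangleq g(\set{T}+x)-g(\set{T})\geq0$.

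Order $\set{M}$ uniformly at random, independently of $T$, and let $P_x$ be the set of elements that precede $x$. By telescoping, every $\set{T}\subseteq\set{M}$ satisfies
\begin{equation}\label{eq:marginals}
g(\set{T})=\sum_{x\in\set{T}}\partial_x(\set{T}\cap P_x).
\end{equation}
Let $\xi_x\triangleq\partial_x(P_x)$. These numbers sum to $g(\set{M})$ and are independent of $T$, so $\E\sum_{x\in T}\xi_x=\frac k\mu\,g(\set{M})$. By supermodularity, the term of $x$ in \eqref{eq:marginals} is at most $\xi_x$. For $\set{T}=T$, this gives $\bar g_k\leq\frac k\mu\,g(\set{M})$, i.e., $\Delta\geq0$.

For $\set{T}=T+m$, we bound all terms in this way except that of $m$. We split the term of $m$ according to whether $m$ comes after all of $T$:
\begin{align}
g(T+m)&\leq\sum_{x\in T}\xi_x+\partial_m(T\cap P_m)\nonumber\\
&\leq\sum_{x\in T}\xi_x+\mathbf{1}\{T\subseteq P_m\}\,\partial_m(T)+\sum_{x\notin T}\mathbf{1}\{T\not\subseteq P_x\}\,\partial_x(T\cap P_x).\label{eq:split}
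\end{align}
The second inequality uses that all increments are nonnegative. The last sum no longer depends on the choice of $m$.

Given $T$, the event $T\subseteq P_m$ has probability $1/(k+1)$. The middle term of \eqref{eq:split} thus has expectation $(g^+-\bar g_k)/(k+1)$.

For the last sum, let $G$ be uniform on $\set{M}\setminus T$ and independent of the order. Then $|T\cap P_G|$ is uniform on $\{0,\ldots,k\}$. The distribution of $(T\cap P_G,G)$ is invariant under permutations of $\set{M}$. Hence, given $|T\cap P_G|=j$, this pair consists of a uniform $j$-set and a uniform element outside it. The last sum in \eqref{eq:split} therefore has expectation
\begin{equation*}
\frac t{k+1}\sum_{j=0}^{k-1}(\bar g_{j+1}-\bar g_j)=\frac{t\,\bar g_k}{k+1}.
\end{equation*}
Taking expectations in \eqref{eq:split}, we obtain
\begin{equation*}
g^+\leq\frac k\mu\,g(\set{M})+\frac{g^+-\bar g_k}{k+1}+\frac{t\,\bar g_k}{k+1}.
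\end{equation*}
Multiplying by $k+1$ and using $k+1=\mu-(t-1)$ gives
\begin{equation*}
k\,g^+\leq\frac{k(k+1)}{\mu}\,g(\set{M})+(t-1)\,\bar g_k=k\,g(\set{M})-(t-1)\,\Delta,
\end{equation*}
which is \eqref{eq:key}.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{IEEEproof}
Let $\omega_0$ denote the right-hand side of \eqref{eq:product}. We have to show that $N^{-\Keff}>\omega_0$.

\smallskip\noindent\textbf{Case 1.}
We omit the index of the class in $\set{I}$. The assumption is $Nk>t-1$. If $Np\geq1$, then $\omega_0\leq0$, and the claim follows from Theorem~\ref{thm:universal}. So let $Np<1$. By \eqref{eq:single-pair}, a uniform singleton has surplus $\sigma_1=1-Np>0$, and a uniform pair has surplus
\begin{equation*}
\sigma_2=\sigma_1+\frac{t(Nk-t+1)}{\mu(\mu-1)}>\sigma_1.
\end{equation*}
A law with surplus $\sigma>0$ becomes balanced when its output is replaced by $\emptyset$ with probability $\sigma/(N-1+\sigma)$. This probability is strictly increasing in $\sigma$. Starting from the singleton gives the sparse law. Start from the pair instead, and treat the other classes as in the achievability proof of Theorem~\ref{thm:exact}. The product is admissible and has $w(\emptyset)>\omega_0$, so Lemma~\ref{lem:scheme} applies.

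\smallskip\noindent\textbf{Case 2.}
Here $\set{I}=\{i:k_i\geq1\}$. Let $w_0$ be the product of the sparse laws, let $X\sim w_0$, and let $y_0$ be the distribution of $X\setminus\set{S}$. Let $Z_1,\ldots,Z_\Gamma$ be independent Bernoulli variables with means $z_i\triangleq(N-1)p_i/(1-p_i)<1$. Given $X\setminus\set{S}=\set{J}$, the numbers $|X\cap\set{M}_i|$ for the classes not meeting $\set{J}$ are jointly distributed as the corresponding $Z_i$. Also, $y_0(\emptyset)=N^{-\Gamma}$ and $\omega_0=N^{-\Gamma}\prod_i(1-z_i)$. Put
\begin{equation*}
\omega_1\triangleq N^{-\Gamma}\min_v\Pr\Bigl[Z_v=0,\ \sum_iZ_i=1\Bigr]=\omega_0\min_v\sum_{i\neq v}\frac{z_i}{1-z_i}.
\end{equation*}
Since $z_i/(1-z_i)\geq(N-1)p_i$, the assumption gives $\omega_1>\omega_0$.

Define a measure $w$ that agrees with $w_0$ on sets of size at least two, vanishes on singletons, and has $w(\emptyset)=\omega_1$. Its total mass is at most one, because $\omega_1\leq\Pr[|X|=1]$. Fix $(v,\set{S})$ and $\set{J}$ as in \eqref{eq:admissible}, and let $\Sigma$ be the sum of the $Z_i$ over the classes $i\neq v$ that do not meet $\set{J}$. For the measure $w$,
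\begin{align*}
y(\set{J})&=y_0(\set{J})\Pr\bigl[|\set{J}|+Z_v+\Sigma\geq2\bigr]+\omega_1\mathbf{1}\{\set{J}=\emptyset\},\\
y^+(\set{J})&=(N-1)\,y_0(\set{J})\Pr\bigl[|\set{J}|+1+\Sigma\geq2\bigr].
\end{align*}
Thus \eqref{eq:admissible} holds for $\set{J}\neq\emptyset$. For $\set{J}=\emptyset$, the two probabilities differ by $\Pr[Z_v=0,\Sigma=1]\geq N^\Gamma\omega_1$, so \eqref{eq:admissible} holds there too. Normalizing $w$ preserves \eqref{eq:admissible} and does not decrease $w(\emptyset)$. Lemma~\ref{lem:scheme} now gives $N^{-\Keff}\geq\omega_1>\omega_0$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{CGKS}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.

\bibitem{SJ}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{OK}
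S.~A. Obead and J.~Kliewer, ``Pliable private information retrieval,'' arXiv:2206.05759, 2022.

\bibitem{OLR}
S.~A. Obead, H.-Y. Lin, and E.~Rosnes, ``Single-server pliable private information retrieval with side information,'' arXiv:2305.06857, 2023.

\bibitem{BF}
S.~Brahma and C.~Fragouli, ``Pliable index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, 2015.

\bibitem{LT}
T.~Liu and D.~Tuninetti, ``Tight information theoretic converse results for some pliable index coding problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~5, 2020.

\bibitem{RRR}
M.~Rayer, C.~Rajput, and B.~S. Rajan, ``Single-server pliable private information retrieval with identifiable side information,'' arXiv:2404.04820, 2024.

\bibitem{KGHES}
S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El~Rouayheb, and A.~Sprintson, ``Private information retrieval with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, 2020.

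\bibitem{CWJ}
Z.~Chen, Z.~Wang, and S.~A. Jafar, ``The capacity of $T$-private information retrieval with private side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~8, 2020.

\bibitem{Shapley}
L.~S. Shapley, ``Cores of convex games,'' \emph{Int. J. Game Theory}, vol.~1, 1971.

\bibitem{SRR}
N.~B. Shah, K.~V. Rashmi, and K.~Ramchandran, ``One extra bit of download ensures perfectly private information retrieval,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014.

\bibitem{TSC}
C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019.

\bibitem{WHS}
N.~Wang, A.~Heidarzadeh, and A.~Sprintson, ``A new approach to harnessing side information in multi-server private information retrieval,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2024.

\end{thebibliography}

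\end{document}
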